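# Bounding the Regret of Pruned MDP Tree Search via a Single Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search in large MDPs can be accelerated by a partial policy, which tells the search which actions to keep. Pinto and Fern (2017) gave three reductions from learning such policies to supervised learning and bounded the regret of the resulting search for each. Their proofs compare the pruned search with an auxiliary complete policy, whose value is then bounded by tools from imitation learning. In this work, we show that this comparison is unnecessary. Our first contribution is a short, self-contained proof of all three bounds from one recurrence for the value lost to pruning. It adds no assumptions and weakens no constants. Our second contribution is a family of examples showing that the constants it yields are the best possible.

**Keywords:** partial policy, tree search, action pruning, regret bounds, reductions

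## 1. Introduction

An agent that plans by lookahead can search more deeply if it discards most actions at each state. Discarding actions can harm the decision at the root in two ways. The best root action may be removed, or it may look worse than it is because good actions were removed below it. A guarantee for a learned pruning rule must cover both effects.

Pinto and Fern (2017) proved such guarantees for three learning algorithms, called OPI, FT-OPI and FT-QCM. Their main result, for FT-QCM, considers the policy that always takes the best retained action. If the expected sub-optimality of that action is at most $\Delta$ at each depth along this policy's trajectories, then pruned search to depth $D$ has expected regret at most $\Delta D$. Their other two results replace sub-optimality by the probability of pruning the optimal action. Each proof passes from the pruned tree to a complete policy contained in it, and then evaluates that policy by either the performance difference lemma or a lemma of Syed and Schapire (2010).

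This paper works directly with the pruned tree. Label each action by its sub-optimality in the full tree. These labels are nonnegative, and the pruned search minimizes their expected sum. The regret is the label of the first action chosen. For deterministic transitions, the main result thus says that *the first edge of a shortest path is no longer than any whole path*. For stochastic transitions, the same reasoning applies in expectation.

The resulting proof never uses the value of a comparison policy. It also allows that policy to take pruned actions, which is why one lemma gives all three bounds by substitution. Relabeling and telescoping are classical devices. Section 5 credits them and identifies the steps of the earlier proofs that we remove.

## 2. Problem Setup

We use the setting of Pinto and Fern (2017). An MDP has finite state and action sets $S$ and $A$, transition probabilities $P(s'|s,a)$, and rewards $R(s,a)\in[0,1]$. For a function $f$ on states, write
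$$Pf(s,a)=\sum_{s'}P(s'|s,a)f(s').$$
We fix a depth bound $D\ge 1$. Unless stated otherwise, $d$ ranges over $0,\dots,D-1$.

### 2.1 Online Tree Search

The values in the full expectimax tree are defined by $V_D^*=0$ and
$$Q_d^*(s,a)=R(s,a)+PV_{d+1}^*(s,a),\qquad V_d^*(s)=\max_{a\in A}Q_d^*(s,a). \tag{1}$$
Let $\pi_d^*(s)$ be a maximizing action. Here and below, ties are broken in any fixed way. The *Q-cost* of an action is
$$c_d(s,a)=V_d^*(s)-Q_d^*(s,a)\ge 0.$$

### 2.2 Search with a Partial Policy

A *partial policy* $\psi$ specifies a nonempty set $\psi_d(s)\subseteq A$ of retained actions for each depth and state. The values in the pruned tree are defined by $V_D^\psi=0$ and
$$Q_d^\psi(s,a)=R(s,a)+PV_{d+1}^\psi(s,a),\qquad V_d^\psi(s)=\max_{a\in\psi_d(s)}Q_d^\psi(s,a). \tag{2}$$
Each level adds a reward in $[0,1]$, so both $V_d^*$ and $V_d^\psi$ lie in $[0,D-d]$.

At a root state $s$, the search returns an action $\pi^\psi(s)$ attaining the maximum in Equation 2 for $d=0$. Its expected regret under a root distribution $\mu_0$ is
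$$\mathrm{REG}(\mu_0,\psi)=E\left[c_0(s_0,\pi^\psi(s_0))\right],\qquad s_0\sim\mu_0.$$

A *complete policy* $\pi$ specifies one action $\pi_d(s)$ for each depth and state. It generates a trajectory by $s_0\sim\mu_0$ and $s_{d+1}\sim P(\cdot|s_d,\pi_d(s_d))$. We write $\mu_d(\pi)$ for the distribution of $s_d$.

## 3. Regret Bounds for Partial Policies

Each of the three algorithms trains $\psi_d$ on states from $\mu_d(\pi)$ for some complete policy $\pi$. We first prove a bound that holds for every $\pi$. It charges a retained action its Q-cost, and a pruned action the remaining horizon:
$$L_d(s,a)=\begin{cases}c_d(s,a)&\text{if }a\in\psi_d(s),\\ D-d&\text{otherwise.}\end{cases}$$

**Lemma 1** *Every partial policy $\psi$, complete policy $\pi$ and root distribution $\mu_0$ satisfy*
$$\mathrm{REG}(\mu_0,\psi)\le\sum_{d=0}^{D-1}E\left[L_d(s_d,\pi_d(s_d))\right],\qquad s_d\sim\mu_d(\pi).$$

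**Proof** Let $G_d=V_d^*-V_d^\psi$, so that $G_D=0$. Equations 1 and 2 give $Q_d^*-Q_d^\psi=PG_{d+1}$, and hence
$$G_d(s)=\min_{a\in\psi_d(s)}\left\{V_d^*(s)-Q_d^\psi(s,a)\right\}=\min_{a\in\psi_d(s)}\left\{c_d(s,a)+PG_{d+1}(s,a)\right\}. \tag{3}$$
Since Q-costs are nonnegative, so is every $G_d$, by backward induction. At the root the minimum is attained by $\pi^\psi(s)$, so $c_0(s,\pi^\psi(s))\le G_0(s)$.

Every action satisfies $G_d(s)-PG_{d+1}(s,a)\le L_d(s,a)$. For a retained action this follows from Equation 3, and for a pruned action from $G_d\le D-d$ and $G_{d+1}\ge0$. Along a trajectory of $\pi$, therefore,
$$\mathrm{REG}(\mu_0,\psi)\le E[G_0(s_0)]=\sum_{d=0}^{D-1}E\left[G_d(s_d)-G_{d+1}(s_{d+1})\right]\le\sum_{d=0}^{D-1}E\left[L_d(s_d,\pi_d(s_d))\right].\quad\blacksquare$$

It remains to substitute each algorithm's training policy, as summarized in Table 1.

| Algorithm | Training policy | Charge at depth $d$ | Theorem in Pinto and Fern |
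|---|---|---|---|
| OPI | $\pi^*$ | $D-d$ if $\pi_d^*(s)$ is pruned, else $0$ | 3 |
| FT-OPI | $\psi^+$ | at most $\Delta$ if $\pi_d^*(s)$ is pruned, else $0$ | 4 |
| FT-QCM | $\psi^*$ | least Q-cost of a retained action | 5 |

Table 1: The three uses of Lemma 1. The policies $\psi^+$ and $\psi^*$ are defined below.

### 3.1 OPI: Optimal Partial Imitation

OPI trains on trajectories of the optimal policy. Its error at depth $d$ is
$$e_d^*(\psi)=\Pr_{s\sim\mu_d(\pi^*)}\left(\pi_d^*(s)\notin\psi_d(s)\right).$$

**Theorem 2** *If $e_d^*(\psi)\le\epsilon$ for all $d$, then $\mathrm{REG}(\mu_0,\psi)\le\epsilon D(D+1)/2\le\epsilon D^2$.*

**Proof** With $\pi=\pi^*$, term $d$ of Lemma 1 equals $(D-d)\,e_d^*(\psi)$, since optimal actions have zero Q-cost. $\blacksquare$

### 3.2 FT-OPI: Forward Training OPI

FT-OPI trains on trajectories of $\psi^+$. This policy takes $\pi_d^*(s)$ when that action is retained, and otherwise takes the first action of $\psi_d(s)$ in a fixed order. The error at depth $d$ is
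$$e_d^+(\psi)=\Pr_{s\sim\mu_d(\psi^+)}\left(\pi_d^*(s)\notin\psi_d(s)\right).$$

**Theorem 3** *If $c_d(s,a)\le\Delta$ for all $d,s,a$, and $e_d^+(\psi)\le\epsilon$ for all $d$, then $\mathrm{REG}(\mu_0,\psi)\le\epsilon\Delta D$.*

**Proof** With $\pi=\psi^+$, the charge is zero when $\pi_d^*(s)$ is retained and at most $\Delta$ otherwise. So term $d$ of Lemma 1 is at most $\Delta\,e_d^+(\psi)$. $\blacksquare$

### 3.3 FT-QCM: Forward Training Q-Cost Minimization

FT-QCM trains on trajectories of $\psi^*$, where $\psi_d^*(s)$ is a retained action of least Q-cost. Its expected cost at depth $d$ is
$$\Delta_d(\psi)=E\Big[V_d^*(s)-\max_{a\in\psi_d(s)}Q_d^*(s,a)\Big],\qquad s\sim\mu_d(\psi^*).$$
The following is the main theorem of Pinto and Fern (2017).

**Theorem 4** *If $\Delta_d(\psi)\le\Delta$ for all $d$, then $\mathrm{REG}(\mu_0,\psi)\le\Delta D$.*

**Proof** With $\pi=\psi^*$, term $d$ of Lemma 1 equals $\Delta_d(\psi)$. $\blacksquare$

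The policies $\psi^+$ and $\psi^*$ take only retained actions. Theorems 3 and 4 therefore need neither the pruned case of Lemma 1 nor the bounds on the rewards.

## 4. Tightness of the Bounds

The proofs are now complete. This section shows that their brevity costs nothing in the constants. As in lower bounds for imitation learning (Ross and Bagnell, 2010), we make each mistake irreversible. We also offer a slightly cheaper mistake at the root, so that deep pruning errors become root regret.

**Proposition 5** *Let $0<\epsilon,\Delta\le1/D$ and $0<\theta<1$. For each of Theorems 2, 3 and 4, there is an instance satisfying its hypotheses whose regret is, respectively, $\theta\epsilon D(D+1)/2$, $\theta\epsilon\Delta D$ and $\theta\Delta D$.*

**Proof** For $k=0,\dots,D-1$, take numbers $0<\ell_k\le D-k$ and $p_k\ge0$ with $\sum_k p_k\le1$. We build a deterministic MDP with two actions, *stay* and *exit*.

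In a *debt state* $y_b$, where $b\ge0$, both actions pay $1-\min(b,1)$ and lead to $y_{\max(b-1,0)}$. Thus $n$ steps from $y_b$ earn $n-\min(b,n)$.

For each $k$ there is also a chain $x_{k,0},\dots,x_{k,k}$. At $x_{k,d}$, *stay* pays 1 and leads to the next state of the chain, or to $y_0$ if $d=k$. *Exit* has the same reward and successor as an action at $y_b$, where the *price* $b$ is $\theta\ell_k$ if $d=0$ and $\ell_k$ otherwise. Only finitely many debt states are needed. Let $\mu_0$ put mass $p_k$ on $x_{k,0}$ and the rest on $y_0$. Let $\psi$ prune *stay* at each $x_{k,k}$ and nothing else.

Always staying earns 1 per step, and the price at $x_{k,d}$ is at most $D-d$. So at depth $d$, *stay* is the unique optimal action at $x_{k,d}$, and the Q-cost of *exit* is its price. No Q-cost at any state or depth exceeds $\max_k\ell_k$. Each of $\pi^*,\psi^+,\psi^*$ follows chain $k$ to its last state, which gives
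$$e_k^*(\psi)=e_k^+(\psi)=p_k,\qquad \Delta_k(\psi)\le p_k\ell_k.$$

In the pruned tree, every path from $x_{k,0}$ must exit the chain, and the root has the unique cheapest exit. The search therefore exits at the root, and $\mathrm{REG}(\mu_0,\psi)=\theta\sum_kp_k\ell_k$. The three claims follow by taking $(p_k,\ell_k)$ to be $(\epsilon,D-k)$, $(\epsilon,\Delta)$ and $(\Delta,1)$. $\blacksquare$

## 5. Related Work

The closest work is that of Pinto and Fern (2017), to whom the algorithms and the bounds $\epsilon D^2$, $\epsilon\Delta D$ and $\Delta D$ are due. For the last two bounds, they choose a complete policy $\pi$ that takes only retained actions, introduce its value function $V^\pi$, and argue that
$$\mathrm{REG}(\mu_0,\psi)\overset{(a)}{\le}E\left[V_0^*-V_0^\psi\right]\overset{(b)}{\le}E\left[V_0^*-V_0^\pi\right]\overset{(c)}{=}\sum_dE\left[c_d(s_d,\pi_d(s_d))\right].$$
Steps (a) and (b) use the monotonicity of values in the action sets. Step (c) is the performance difference lemma (Kakade and Langford, 2002), which they prove with $D+1$ hybrid policies, following Ross and Bagnell (2014). For OPI, step (c) produces the wrong state distribution, and they instead cite a lemma of Syed and Schapire (2010).

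The shortest alternative we know of keeps this chain and proves (c) by the usual telescoping sum. The OPI bound then follows from a second use of the performance difference lemma, with the roles of $\pi^*$ and $\psi^+$ exchanged. That route also gives the constant $D(D+1)/2$, so we do not claim the constant as new.

Our proof keeps step (a) and one telescoping sum. It removes step (b), the value function $V^\pi$, and the general identity comparing two policies. For OPI it also removes the auxiliary policy $\psi^+$. For FT-QCM alone, whose proof was already short, the saving is one of three steps and one of three value functions. The saving is larger for the three theorems together. Step (b) is what requires $\pi$ to avoid pruned actions, and without it OPI needs no separate argument.

Recent analyses of restricted action sets also work with the values of complete policies. Zhou and Mannor (2025, Lemma 4.2) obtain a discounted, worst-state bound by applying the performance difference lemma to the analogue of $\psi^*$. Si and Wei (2026, Theorem 3.2) split the value lost by a policy into a loss from filtering actions and a loss from selecting among those retained.

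The ingredients of Lemma 1 have a long history. Equation 3 is the Bellman equation of the pruned problem after potential-based shaping (Ng et al., 1999) with potential $V^*$. The Q-costs correspond to reduced edge lengths in shortest-path computations (Edmonds and Karp, 1972) and to the discrepancy function in Markov control (see Hernández-Lerma and Muñoz de Ozak, 1992). Bounding an underestimated value function along the trajectories of a comparison policy is the pattern of pessimism arguments in offline reinforcement learning (Jin et al., 2021). In that setting, Liu et al. (2020) charge the maximum value when the comparison policy leaves an allowed set, much as $L_d$ does. Our contribution is to apply these ideas to the pruned tree itself.

## 6. Summary and Future Work

We have derived the three regret bounds for learned partial policies from one recurrence for the value lost to pruning, and shown that the resulting constants cannot be reduced in general. Like the original theorems, our statements concern exact search of the pruned tree. It would be useful to have an equally short analysis for time-bounded Monte-Carlo search, where pruning also reduces estimation error.
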